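\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}
\usepackage{algpseudocode,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\x}{\boldsymbol x}
\newcommand{\y}{\boldsymbol y}
\newcommand{\e}{\boldsymbol e}
\newcommand{\p}{\boldsymbol p}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bpi}{\boldsymbol\pi}

\title[Smallest transient and longest chain]{On the smallest transient of a
synchronizing network\\ and the length of the longest synchronizable chain}
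\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{34D06, 65F18, 31A15}
\keywords{Synchronization, master stability function, Green function,
tridiagonal network, inverse eigenvalue problem}

\begin{document}

\begin{abstract}
Non-symmetric weights can place the nonzero Laplacian eigenvalues of an
arbitrarily large network in the region $S\subset\C$ where the Master Stability
Function (MSF) is negative. We determine the price of doing so, taking the MSF
in its uniform (worst orbit) sense. Suppose that the MSF is positive at $0$,
negative at some real point, and above a positive constant near infinity. Then
the least time-integrated transient, over all real weights on a graph of radius
$r$, is $e^{(g+o(1))r}$, where $g>0$ is the Green function of $S$ evaluated at
$0$. This holds for trees and for graphs with $e^{o(r)}$ nodes; for other graphs
we find the exponent within a factor of two. For tridiagonal Laplacians with
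nonnegative weights and nonzero eigenvalues in a compact interval $J\subset S$,
we solve the inverse eigenvalue problem with the least possible transient
exponent. Finally, for this class and a smooth agent with a chaotic attractor,
the longest nonlinear chain that stays within $\rho$ of synchrony under all
perturbations of size $\delta$ has $(2/\gamma_J+o(1))\log(1/\delta)$ agents, as
first $\delta$ and then $\rho$ tend to $0$. The constant $\gamma_J>0$ is the
value of a minimax problem determined by $S$ and $J$.
\end{abstract}
\maketitle

\noindent{\bf Notation.}
The vector $\e$ has all entries equal to $1$, and the $\e_k$ are the coordinate
vectors. We write $|\cdot|$ for the Euclidean norm on $\C^n$ and its operator
norm. Boldface is reserved for vectors $\y=(y_1,\dots,y_N)$ indexed by the
agents, with $y_i$ in $\C$ or $\C^n$. We put
\[
\|\y\|=\max_i|y_i|,\qquad [\y]=\max_{i,j}|y_i-y_j| .
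\]
Thus $[\cdot]$ is a norm on the quotient by the synchronous subspace
$\{y_1=\dots=y_N\}$. The same symbols denote the induced operator norms. A graph
is undirected and connected, with $N\ge2$ nodes, distance $d(i,j)$, diameter
$D$, and radius $r=\min_i\max_jd(i,j)$, so that $D/2\le r\le D$. Constants never
depend on the graph or on $N$, and $C$ may change from line to line.

\section{A transient problem and a size problem}

A symmetrically coupled chain of chaotic oscillators cannot synchronize beyond a
certain length if the MSF is negative only on a bounded interval \cite{PC}.
Dieci, Elia and Pugliese \cite{DEP} removed this spectral obstruction, by
showing that any numbers $0=\lambda_1<\lambda_2<\dots<\lambda_N$ are the
eigenvalues of a tridiagonal Laplacian, in general not symmetric. They also
observed large transients and, for growing $N$, a loss of precision whose study
they left open. This raises two questions. The first is: ``\emph{Given the
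agents and the graph, how small can the transient be made by choosing the
weights?}'' The second is: ``\emph{How long a chain can be kept synchronized in
the presence of errors of size $\delta$?}''

We answer both to leading order, using the uniform MSF of
Definition~\ref{def:msf}. Under hypothesis (H) below, the least integrated
transient is $e^{(g+o(1))r}$ on trees, on lattices, and on all graphs with
$e^{o(r)}$ nodes (Corollary~\ref{cor:law}). The graph enters only through its
radius, and the agents only through the Green function of their stability region
in the complex plane. The lower bound allows weights of any size and sign, and
the weights that attain it may be negative.

For chains with nonnegative weights and nonzero spectrum in a fixed compact
stability interval, the best exponent is found for each prescribed simple
spectrum (Theorem~\ref{thm:chain}). The default solution of \cite{DEP} has at
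least twice this exponent. For agents with a chaotic attractor we then show that
the size limit returns in the nonlinear chain as a multiple of $\log(1/\delta)$,
and we identify the constant (Theorem~\ref{thm:size}).

That asymmetry has a cost is well known. Nishikawa and Motter \cite{NM} used
directed spanning trees to make all nonzero eigenvalues equal. The transients of
such networks are studied through pseudospectra and simulation in
\cite{FB,MCGA}, and the convective instability of one-way chaotic chains in
\cite{MBP}. For linear time-invariant platoons led from one end, exponential
growth in $N$ is proved in \cite{TVS,HMHS}; the product \eqref{eq:P} below
appears in \cite{HMHS}. Closest to our questions is \cite{DEP2}, which minimizes
the largest Jordan block among tridiagonal and banded Laplacians with equal
nonzero eigenvalues, by placing the leaders in the middle. We borrow the
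spanning trees from \cite{NM} and the central leader from \cite{DEP2}. To our
knowledge, the least growth exponent over all weights, and the sharp nonlinear
size limit, have not been determined before.

The rest of this section collects background. Section~\ref{sec:graphs} treats
arbitrary graphs, Section~\ref{sec:chain} the tridiagonal inverse problem, and
Section~\ref{sec:nonlinear} the nonlinear network. Section~\ref{sec:concl}
concludes.

\subsection{Networks, the MSF, and the transient}
Fix a $C^\infty$ vector field $f$ on $\R^n$, a compact invariant set $X$ of
$\dot\xi=f(\xi)$, and a nonzero matrix $E\in\R^{n\times n}$. The orbit through
$\xi\in X$ is written $\xi(t)$. The network is
\begin{equation}\label{eq:net}
\dot x_i=f(x_i)+\sum_{j\ne i}a_{ij}E(x_j-x_i)+p_i(t),\qquad i=1,\dots,N,
\end{equation}
where the perturbation $\p$ is continuous. The weights $a_{ij}$ are real and
vanish unless $i$ and $j$ are adjacent in a graph $G$. The matrix with
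$L_{ij}=-a_{ij}$ for $i\ne j$ and $L\e=0$ is called a \emph{Laplacian on $G$}.

Let $Z(t,\xi;\eta)$, for $\eta\in\C$, and $Y_L(t,\xi)$ be the principal matrix
solutions of
\[
\dot z=\big(Df(\xi(t))-\eta E\big)z
\quad\text{and}\quad
\dot\y=\big(I\otimes Df(\xi(t))-L\otimes E\big)\y .
\]

\begin{defn}\label{def:msf}
Let $\zeta(t,\eta)=\max_{\xi\in X}|Z(t,\xi;\eta)|$. The (uniform) MSF and its
sublevel sets are
\[
\Lambda(\eta)=\lim_{t\to\infty}t^{-1}\log\zeta(t,\eta),\qquad
S_a=\{\eta\in\C:\Lambda(\eta)<a\},\qquad S=S_0 .
\]
With $k_L(t)=\max_{\xi\in X}[Y_L(t,\xi)]$, the \emph{integrated transient} and
the \emph{peak transient} of $L$ are
\[
\Gamma(L)=\int_0^\infty k_L(t)\,dt,\qquad K_T(L)=\sup_{0\le t\le T}k_L(t).
\]
\end{defn}

For a periodic orbit, $\Lambda$ is the largest Floquet exponent, as in
\cite{DEP}. On a chaotic set it may exceed the Lyapunov exponent of a typical
orbit, since $\Lambda(\eta)<0$ asks for uniform exponential stability along all
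orbits in $X$. We assume throughout that $\Lambda(0)\ge0$, so that $0\notin S$.
By \emph{chaotic} we only mean $\Lambda(0)>0$, and by \emph{attractor} that $X$
is asymptotically stable.

\begin{lemma}\label{lem:msf}
The function $\Lambda$ is finite and subharmonic, and
$\zeta(t,\eta)\ge e^{t\Lambda(\eta)}$. The sets $S_a$ are open and symmetric
about $\R$. For each compact $F\subset S$ there are $C,\alpha>0$ with
$\zeta(t,\eta)\le Ce^{-\alpha t}$ for $\eta\in F$, $t\ge0$.
\end{lemma}

\begin{proof}
The function $\log\zeta$ is subadditive in $t$, and
$|\log\zeta|\le t(\max_X|Df|+|\eta||E|)$. So $\Lambda=\inf_tt^{-1}\log\zeta$ is
finite. Since $Z$ is entire in $\eta$, the continuous function
$\log\zeta(t,\cdot)$ is subharmonic. Hence $\Lambda$, the decreasing limit of
$2^{-j}\log\zeta(2^j,\cdot)$, is subharmonic, and $S_a$ is open. Symmetry holds
because $f$ and $E$ are real. Each point of $S$ has a neighborhood on which
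$\zeta(t_0,\cdot)\le1/2$ for some $t_0$. Subadditivity and a finite cover give
the last claim.
\end{proof}

\subsection{Potential theory background}
We use the following facts from \cite{Ran}. A compact set $F\subset\C$ of
positive capacity has a unique equilibrium measure $\mu_F$. Its Green function
\[
g_F(\eta)=\int\log|\eta-w|\,d\mu_F(w)-\log\operatorname{cap}F
\]
is nonnegative, subharmonic, harmonic off $F$, and zero on $F$ outside a polar
set. It equals $\log|\eta|+O(1)$ at infinity, and it decreases when $F$
increases. The extended maximum principle says that a subharmonic function on a
domain with non-polar boundary is $\le0$ if it is bounded above and has upper
limit $\le0$ at all boundary points outside a polar set.

\begin{defn}
For a nonempty open set $\Omega$, let $g(\Omega)=\inf g_F(0)$, over the compact
sets $F\subset\Omega$ of positive capacity. When $S\ne\emptyset$, put
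\[
g=g(S),\qquad g_+=\lim_{a\downarrow0}g(S_a)\le g<\infty .
\]
Let $\cP(F)$ be the space of probability measures on $F$, with the weak
topology. For compact $F\subset S$ and $\mu\in\cP(F)$, put
\[
u_\mu(\eta)=\int\log\Big|\frac{w}{w-\eta}\Big|\,d\mu(w),\qquad
\gamma(\mu)=\max_{\eta\notin S}u_\mu(\eta),\qquad
\gamma_F=\min_{\mu\in\cP(F)}\gamma(\mu).
\]
\end{defn}

Note that $\gamma(\mu)\ge u_\mu(0)=0$.

\begin{lemma}\label{lem:pot}
Let $F\subset S\cap\{|\eta|\le b\}$ be compact.
\begin{enumerate}[(a)]
\item The function $\gamma$ is uniformly continuous on $\cP(F)$.
\item If $F$ has positive capacity, then $\gamma(\mu_F)\le g_F(0)$.
\item If $\Lambda(0)>0$, then $\gamma_F\ge\Lambda(0)(\log2)/M$, where
$M=\max_{|\eta|\le3b}\Lambda(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $u_\mu\le0$ for $|\eta|\ge2b$, the maximum may be taken over the
compact set $\{|\eta|\le2b\}\setminus S$. There the integrand is jointly
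continuous in $(w,\eta)$, and $\cP(F)$ is compact and metrizable.

(b) We have $u_{\mu_F}=g_F(0)-g_F\le g_F(0)$.

(c) By (a) it suffices to treat a finitely supported $\mu$. Let
$\theta>\gamma(\mu)$. The open set $O=\{|\eta|<3b,\ u_\mu<\theta\}$ contains
$0$, and $\psi=\Lambda+M(u_\mu-\theta)/\log2$ is subharmonic near
$\overline O$. At a point of $\partial O$, either $|\eta|=3b$ and
$u_\mu\le-\log2$, or $u_\mu=\theta$ and the point lies in $S$. In both cases
$\psi\le0$. Hence $\psi(0)\le0$, that is, $\Lambda(0)\le M\theta/\log2$.
\end{proof}

\section{The smallest transient on a given graph}\label{sec:graphs}

Our results on arbitrary graphs use the following hypothesis.
\begin{equation}\tag{H}
\Lambda(0)>0,\qquad S\cap\R\ne\emptyset,\qquad
S_a\text{ is bounded for some }a>0 .
\end{equation}
It says that the agents are chaotic, that two of them can be synchronized, and
that very strong coupling is destabilizing.

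\begin{thm}\label{thm:main}
Assume {\rm(H)}. Then $0<g_+\le g$. For every $\eps>0$ there are
$C,\tau,W,\alpha>0$ such that the following hold on every graph $G$.
\begin{enumerate}[(a)]
\item Every Laplacian on $G$ satisfies
\[
1+C\,\Gamma(L)\ge\max\big\{e^{gD/2},\ N^{-1}e^{gr}\big\}.
\]
\item Every Laplacian on $G$ satisfies
\[
C\,K_{\tau r}(L)\ge\max\big\{e^{(g_+-\eps)D/2},\ N^{-1}e^{(g_+-\eps)r}\big\}.
\]
\item Some Laplacian on $G$ satisfies $\|L\|\le W$ and
\[
k_L(t)\le Ce^{(g+\eps)r-\alpha t}\qquad\text{for all }t\ge0 .
\]
Its weights are nonzero in both directions of every edge, but may be negative.
\end{enumerate}
\end{thm}

Call a sequence of graphs \emph{slender} if $r\to\infty$ and either
$\log N=o(r)$ or $D/r\to2$. Examples are trees of growing radius, cycles, boxes
and tori of fixed dimension, and band graphs of fixed bandwidth. The theorem has
this immediate consequence.

\begin{coro}\label{cor:law}
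Assume {\rm(H)}. Along every slender sequence of graphs,
\[
\inf_L\Gamma(L)=e^{(g+o(1))r}.
\]
Along any sequence with $r\to\infty$, the infimum lies between
$e^{(g/2-o(1))r}$ and $e^{(g+o(1))r}$. If $g_+=g$, both statements also hold for
$\inf_LK_\infty(L)$.
\end{coro}

\begin{rem}\label{rem:regular}
Under (H), we have $g_+=g$ whenever $\Lambda$ is continuous,
$\{\Lambda\le0\}=\overline S$, and $S$ has finitely many components. Indeed, for
small $a$ the sets $\{\Lambda\le a\}$ are compact and decrease to $\overline S$.
Their Green functions at $0$ converge to $g_{\overline S}(0)$
\cite[Theorem 4.4.6]{Ran}, so $g_+\ge g_{\overline S}(0)$. On the other hand,
along a compact exhaustion $F_j$ of $S$ the functions $g_{F_j}$ decrease to a
subharmonic function $V$ vanishing on $S$, with $V(0)=g$. A domain is non-thin
at each point of its closure \cite[Theorem 3.8.3]{Ran}, so $V=0$ on
$\overline S$. The maximum principle gives $V\le g_{\overline S}$.
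\end{rem}

\subsection{Lower bounds for arbitrary weights}
Let $\hat L$ be the map induced by $L$ on $\C^N/\C\e$, with eigenvalues
$\lambda_2,\dots,\lambda_N$. Put $R(\eta)=(\eta-L)^{-1}$ and
$\hat R(\eta)=(\eta-\hat L)^{-1}$. An upper bound on $\hat R(\eta)$ includes the
assertion that it exists. The first lemma adapts the easy half of the Kreiss
matrix theorem \cite{TE} to the MSF. It does not use (H).

\begin{lemma}\label{lem:kreiss}
\begin{enumerate}[(a)]
\item If $\eta\notin S$ and $\Gamma(L)<\infty$, then
$[\hat R(\eta)]\le|E|\,\Gamma(L)$.
\item If $\Lambda(\eta)\ge a>0$, $T>0$, and $K_T(L)\le e^{aT/2}$, then
$[\hat R(\eta)]\le2|E|K_T(L)/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\bv\in\C^N$ with $[\bv]=1$, and put $\beta=|E|\,[(L-\eta)\bv]$. If
$z(t)=Z(t,\xi;\eta)z(0)$, then $\y=\bv\otimes z$ solves
\[
\dot\y=\big(I\otimes Df(\xi(t))-L\otimes E\big)\y+(L-\eta)\bv\otimes Ez .
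\]
Since $[\y]=|z|$, variation of constants gives
\[
\zeta(t,\eta)\le k_L(t)+\beta\int_0^tk_L(t-s)\zeta(s,\eta)\,ds .
\]
If $\beta\Gamma<1$, integration yields
$\int_0^t\zeta\le\Gamma/(1-\beta\Gamma)$ for all $t$. This is impossible in case
(a), where $\zeta\ge1$. So $\beta\ge1/\Gamma$. In case (b), Gronwall's
inequality gives $e^{aT}\le\zeta(T,\eta)\le K_Te^{\beta K_TT}$, so that
$\beta\ge a/(2K_T)$. As $\bv$ was arbitrary, both claims follow.
\end{proof}

When $0$ is a simple eigenvalue of $L$, define $\bpi$ by $\bpi^TL=0$ and
$\bpi^T\e=1$, and let $\|\bpi\|_1=\sum|\pi_j|$. From
$\eta\,\bpi^TR(\eta)=\bpi^T$ we get
\begin{equation}\label{eq:row}
\big|\eta(R\bv)_i-\bpi^T\bv\big|
=\Big|\eta\sum_j\pi_j\big((R\bv)_i-(R\bv)_j\big)\Big|
\le|\eta|\,\|\bpi\|_1\,[\hat R(\eta)]\,[\bv].
\end{equation}

The next lemma rests on the fact that $(L^j)_{ik}=0$ for $j<d(i,k)$. The same
fact underlies the decay estimates of \cite{DMS} and the bound on Jordan blocks
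in \cite[Theorem 7]{DEP2}. The number $e^{-g_F(0)}$ is also the classical
convergence factor of polynomial iterations \cite{DTT}.

\begin{lemma}\label{lem:green}
Let $\Omega\subset\{0<|\eta|<b\}$ be open, and suppose that
$[\hat R(\eta)]\le M$ for all $\eta\notin\Omega$. Then
\[
e^{g(\Omega)D/2}\le1+4bM\qquad\text{and}\qquad e^{g(\Omega)r}\le1+NbM .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\hat L$ lie in $\Omega$, so $0$ is a simple eigenvalue of
$L$. Suppose that $\bv$ is supported at distance at least $q\ge1$ from a node
$i$, and that $\bpi^T\bv\ne0$. The rational function
\[
h(\eta)=\eta\,(R(\eta)\bv)_i/\bpi^T\bv
\]
has all its poles in $\Omega$, and $h(0)=1$. The expansion
$\eta R(\eta)=\sum_j\eta^{-j}L^j$ shows that $h=O(|\eta|^{-q})$ at infinity. By
\eqref{eq:row},
\[
|h|\le H:=1+bM\,[\bv]\,\|\bpi\|_1/|\bpi^T\bv|
\]
on $\{|\eta|\le b\}\setminus\Omega$. By the maximum principle the same bound
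holds for $|\eta|\ge b$.

Let $H'>H$. The set $F=\{|h|\ge H'\}$, poles included, is a compact subset of
$\Omega$ with nonempty interior. The extended maximum principle applies to
$\log|h|-\log H'+q\,g_F$ on each component of $\C\setminus F$. Evaluating at $0$
gives $q\,g_F(0)\le\log H'$. Therefore $e^{q\,g(\Omega)}\le H$.

Take two nodes at distance $D$. Every node is at distance at least
$q=\lceil D/2\rceil$ from one of them. So for one of the two, say $i$, the set
$V=\{k:d(i,k)\ge q\}$ satisfies $\sum_{k\in V}|\pi_k|\ge\|\bpi\|_1/2$. Choose
$v_k=\operatorname{sign}\pi_k$ on $V$ and $v_k=0$ elsewhere. Then
$H\le1+4bM$, which proves the first inequality. For the second, choose $k$ with
$|\pi_k|\ge\|\bpi\|_1/N$, take $\bv=\e_k$, and choose $i$ with $d(i,k)\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except part (c)]
Choose $a\in(0,\Lambda(0))$ so small that $S_a$ is bounded and
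$g(S_a)\ge g_+-\eps$. The proof of Lemma~\ref{lem:pot} used only
subharmonicity, so it applies to $\Lambda-a$. Parts (b) and (c) of that lemma
give $g_+\ge g(S_a)>0$.

Part (a) follows from Lemmas~\ref{lem:kreiss}(a) and~\ref{lem:green} with
$\Omega=S$. For (b), let $\tau=2g/a$. If $K_{\tau r}(L)>e^{gr}$, there is
nothing to prove. Otherwise apply Lemmas~\ref{lem:kreiss}(b)
and~\ref{lem:green} with $\Omega=S_a$, and use $K_{\tau r}(L)\ge1$.
\end{proof}

\subsection{Weights that attain the bound}
Choose a root $o$ with $d_i:=d(o,i)\le r$ for all $i$. Give each $i\ne o$ a
\emph{parent} $i^*$, a neighbor with $d_{i^*}=d_i-1$. For $\theta\ge0$ put
\begin{equation}\label{eq:weighted}
[\y]_\theta=\max_ie^{-\theta d_i}|y_i-y_o|,\qquad\text{so that}\qquad
[\y]_\theta\le[\y]\le2e^{\theta r}[\y]_\theta .
\end{equation}
The following lemma does not use (H).

\begin{lemma}\label{lem:contour}
Given $W,M,\theta_0>0$, there are $C_0,\alpha>0$ with this property. Suppose
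that row $o$ of $L$ vanishes, $\|L\|\le W$, $0\le\theta\le\theta_0$, and
$[\hat R(\eta)]_\theta\le M$ for all $\eta\notin S$. Then
\begin{equation}\label{eq:decay}
[Y_L(t,\xi)]_\theta\le C_0e^{-\alpha t}\qquad(t\ge0,\ \xi\in X).
\end{equation}
The same bound holds for all Laplacians on $G$ in some neighborhood of $L$.
\end{lemma}

\begin{proof}
Identify the quotient with the invariant subspace $\{y_o=0\}$. There
$[B]_\theta$ is a weighted maximum absolute row sum. So
$[B\otimes Z]_\theta\le[B]_\theta|Z|$ and $[\hat L]_\theta\le We^{\theta_0}$.
Neumann series give $[\hat R]_\theta\le\max(1,2M)$ outside the compact set
\[
F=\big\{\eta:\ |\eta|\le We^{\theta_0}+1,\
\dist(\eta,\C\setminus S)\ge1/(2M)\big\}\subset S .
\]
Fix a cycle in $S\setminus F$ that winds once around each point of $F$. It does
not depend on $L$. On the quotient,
\[
Y_L(t,\xi)=\frac1{2\pi\mathrm i}\oint\hat R(\eta)\otimes Z(t,\xi;\eta)\,d\eta .
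\]
Indeed, since $\eta\hat R=I+\hat L\hat R$ and $Z$ is entire, both sides solve
the same initial value problem. Lemma~\ref{lem:msf} now gives \eqref{eq:decay}.
After halving $\alpha$, the last assertion follows from Gronwall's inequality.
\end{proof}

The algorithm below takes a real number $c\in S$ and points
$w_1,\dots,w_m\in S$, continued periodically. It realizes each conjugate pair
$w_k,\bar w_k$ with real weights.

\begin{algorithm}[H]
\caption{{\tt TreeWeights}}\label{alg:tree}
\begin{algorithmic}[1]
\State If $i\ne o$, and $d_i$ is even or $i$ has no child, set $a_{ii^*}=c$.
\State If $d_i=2k-1$ and $i$ has children, choose one child $i'$ and set
\[
a_{ii^*}=|w_k|^2/c,\qquad a_{ii'}=2\Re w_k-c-|w_k|^2/c .
\]
\State Set all other weights to $0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\theta=g+\eps$. Choose a compact $F\subset S$, symmetric about $\R$, with
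$g_F(0)<\theta$. Then $\mu_F$ is symmetric. By Lemma~\ref{lem:pot}(a,b) there
are $w_1,\dots,w_m\in F$ such that the normalized counting measure $\mu$ of
$w_1,\bar w_1,\dots,w_m,\bar w_m$ has $\gamma(\mu)<\theta$. Let $L$ come from
Algorithm~\ref{alg:tree}. Each row contains at most two nonzero weights, taken
from a fixed finite list, so $\|L\|$ is bounded independently of $G$.

Fix $\eta\notin S$ and consider $(L-\eta)\y=\bv$, with $y_o=v_o=0$ and
$|v_i|\le e^{\theta d_i}$. For $i$ as in Step 2, write $a=a_{ii^*}$ and
$b=a_{ii'}$. The equations at $i$ and at its children $l$ are
\[
(a+b-\eta)y_i-by_{i'}=ay_{i^*}+v_i,\qquad (c-\eta)y_l=cy_i+v_l .
\]
By the choice of weights,
$\Delta_k:=(a+b-\eta)(c-\eta)-bc=(w_k-\eta)(\bar w_k-\eta)\ne0$. Hence
\[
y_i=\frac{(c-\eta)(ay_{i^*}+v_i)+bv_{i'}}{\Delta_k},\qquad
y_l=\frac{|w_k|^2}{\Delta_k}\,y_{i^*}+\frac{c\,v_i}{\Delta_k}
+\frac{bc\,v_{i'}}{(c-\eta)\Delta_k}+\frac{v_l}{c-\eta}.
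\]
At a childless node of odd depth, $y_i=(cy_{i^*}+v_i)/(c-\eta)$. These formulas
determine $\y$, and all their coefficients are bounded uniformly in
$\eta\notin S$.

The product of $m$ consecutive factors $|w_k|^2/|\Delta_k|$ is
$e^{2mu_\mu(\eta)}\le e^{2m\gamma(\mu)}$. So any product of $j$ consecutive
factors is at most $Ce^{2j\gamma(\mu)}$. For $d_l=2k$, iteration gives
\begin{equation}\label{eq:geom}
|y_l|\le C\sum_{j=1}^ke^{2(k-j)\gamma(\mu)}e^{2j\theta}\le Ce^{\theta d_l}.
\end{equation}
The same bound then holds at odd depth. Thus $[\hat R(\eta)]_\theta\le C$ off
$S$. Lemma~\ref{lem:contour} gives \eqref{eq:decay}, also after a small change
that makes all weights on $G$ nonzero. Now use \eqref{eq:weighted}.
\end{proof}

\begin{rem}\label{rem:positive}
If positive weights are required, take the $w_k$ in a compact set
$J\subset S\cap(0,\infty)$, and start from $a_{ii^*}=w_{d_i}$ and no other
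weights. The equations become
\begin{equation}\label{eq:oneway}
y_i=\frac{a_{ii^*}}{a_{ii^*}-\eta}\,y_{i^*}+\frac{v_i}{a_{ii^*}-\eta}.
\end{equation}
The same argument gives Theorem~\ref{thm:main}(c) with positive weights and with
$\gamma_J$ in place of $g$. Under (H), and if such a $J$ exists, the best
transient with positive weights is therefore $e^{\Theta(r)}$ on all graphs of
large radius.
\end{rem}

\section{The best tridiagonal Laplacian with given spectrum}\label{sec:chain}

We no longer assume (H). Fix $J=[\eta_1,\eta_2]\subset S$ with
$0<\eta_1<\eta_2$. Let $\cT_N(J)$ be the set of tridiagonal $N\times N$
Laplacians with nonnegative weights and $\lambda_2,\dots,\lambda_N\in J$. Let
$\mu_L$ be the normalized counting measure of these $N-1$ eigenvalues. As in
\cite{DEP}, $L$ is \emph{network tridiagonal} if all its $2N-2$ weights are
positive.

\begin{thm}\label{thm:chain}
For every $\eps>0$ there are $\tau,\alpha>0$ and $N_0$ such that the following
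hold for $N\ge N_0$.
\begin{enumerate}[(a)]
\item Every $L\in\cT_N(J)$ has $K_{\tau N}(L)\ge e^{(\gamma(\mu_L)-\eps)N/2}$.
\item Any $\lambda_2<\dots<\lambda_N$ in $J$ are the nonzero eigenvalues of a
network tridiagonal matrix with
$k_L(t)\le e^{(\gamma(\mu_L)+\eps)N/2-\alpha t}$ for all $t\ge0$.
\item The matrix built from the same eigenvalues by \cite[Algorithm 2]{DEP},
with its default vector $\boldsymbol q=\e/\sqrt N$, has
$K_{\tau N}(L)\ge e^{(\gamma(\mu_L)-\eps)N}$.
\end{enumerate}
\end{thm}

\subsection{What the spectrum forces}
Define
\begin{equation}\label{eq:P}
Q_L(\eta)=\prod_{j=2}^N\frac{\lambda_j}{\lambda_j-\eta},\qquad
\text{so that}\qquad|Q_L|=e^{(N-1)u_{\mu_L}} .
\end{equation}

\begin{lemma}\label{lem:trid}
Let $L\in\cT_N(J)$. Then $\|L\|\le2\eta_2$, $\bpi\ge0$, and
$\pi_iL_{ij}=\pi_jL_{ji}$ for all $i,j$. If $\pi_k>0$ and $\eta\notin\R$, the
entries of $R=R(\eta)$ satisfy
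\begin{equation}\label{eq:cramer}
\eta R_{1k}R_{Nk}=\pi_kR_{kk}\,Q_L(\eta),\qquad
|R_{kk}|\ge\frac{|\Im\eta|}{(|\eta|+\eta_2)^2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\e\bpi^T=\lim_{t\to\infty}e^{-tL}\ge0$. Adding the first $i$ equations
of $\bpi^TL=0$ gives $\pi_iL_{i,i+1}=\pi_{i+1}L_{i+1,i}$.

The symmetric tridiagonal matrix with the diagonal of $L$ and with off-diagonal
entries $\sqrt{L_{i,i+1}L_{i+1,i}}$ has the same principal minors as $L$. Hence
it has the same spectrum and the same $R_{kk}$. It follows that
$L_{kk}\le\eta_2$, so $\|L\|\le2\eta_2$. It also follows that $R_{kk}$ is a
convex combination of numbers $1/(\eta-\lambda)$ with $\lambda\in[0,\eta_2]$.
Taking imaginary parts gives the inequality in \eqref{eq:cramer}.

Let $\chi$, $\chi_-$, $\chi_+$ be the characteristic polynomials of $L$ and of
its principal submatrices with indices $<k$ and $>k$. By Cramer's rule,
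$R_{kk}=\chi_-\chi_+/\chi$, while $R_{1k}$ and $R_{Nk}$ are constant multiples
of $\chi_+/\chi$ and $\chi_-/\chi$. So $\eta R_{1k}R_{Nk}=cR_{kk}Q_L$ for a
constant $c$. Multiplying by $\eta$ and letting $\eta\to0$ gives
$\pi_k^2=c\pi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(a,c)]
Let $U=\{\eta\notin\R:\Lambda(\eta)>0\}$. We claim that
$\gamma(\mu)=\sup_Uu_\mu$ for $\mu\in\cP(J)$. Since $u_\mu$ is harmonic off $J$
and tends to $-\infty$ at infinity, its maximum on $\C\setminus S$ is attained
at some $\eta_0\in\partial S$. There $\Lambda(\eta_0)\ge0$, while every disc
about $\eta_0$ contains an open set on which $\Lambda<0$. By the submean
inequality, the disc also contains a set of positive area on which $\Lambda>0$.
So $\eta_0\in\overline U$, which proves the claim.

The open sets $\{\mu:u_\mu(\eta)>\gamma(\mu)-\eps/2\}$, $\eta\in U$, therefore
cover the compact space $\cP(J)$. Take a finite subcover, indexed by
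$U_0\subset U$. Put $a=\min_{U_0}\Lambda$ and
$\tau=2(1+\max_{\cP(J)}\gamma)/a$.

Let $K=K_{\tau N}(L)$. If $K>e^{a\tau N/2}$, both conclusions hold. Otherwise,
Lemma~\ref{lem:kreiss}(b) and \eqref{eq:row} give $|R_{ij}(\eta)|\le CK$ for all
$i,j$ and $\eta\in U_0$. Choose $\eta\in U_0$ with
$u_{\mu_L}(\eta)>\gamma(\mu_L)-\eps/2$, and choose $k$ with $\pi_k\ge1/N$. By
\eqref{eq:cramer},
\[
e^{(N-1)(\gamma(\mu_L)-\eps/2)}\le|Q_L(\eta)|\le CNK^2 .
\]
This proves (a) for large $N$.

The matrix in (c) is $L=V^{-1}BV$. Here $B$ is symmetric and
$V=\operatorname{diag}(\bv)$, where $\bv$ is a unit null vector of $B$
\cite[Section 2]{DEP}. So $\pi_k=v_k^2$. The first components of the normalized
eigenvectors of $B$ are, up to sign, the entries of $\boldsymbol q$. Hence
$\pi_1=1/N$. With $k=1$, \eqref{eq:cramer} gives
$|Q_L(\eta)|=N|\eta R_{N1}|\le CNK$, and (c) follows.
\end{proof}

\subsection{Ordering the eigenvalues along the chain}
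To reach the lower bound, every long stretch of the chain should see the whole
spectrum. The following algorithm arranges this. The integer $m$ is a parameter.

\begin{algorithm}[H]
\caption{{\tt DealSpectrum}}\label{alg:deal}
\begin{algorithmic}[1]
\State Write $N-1=mq+s$ with $0\le s<m$. For $i=1,\dots,q$, form the pack
$\{\lambda_{1+i+jq}:0\le j<m\}$.
\State List the packs one after another, followed by the $s$ remaining
eigenvalues. Call the list $w_1,\dots,w_{N-1}$.
\State Let $o=\lceil N/2\rceil$. Set $(a_{k,k+1},a_{k+1,k})=(w_k,\sigma)$ for
$k<o$, and $(a_{k,k+1},a_{k+1,k})=(\sigma,w_k)$ for $k\ge o$.
\State Take $\sigma>0$ small, and correct the $w_k$ so that the spectrum is the
prescribed one.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(b)]
If exactly $j$ of $\lambda_2,\dots,\lambda_{mq+1}$ lie below a given point, then
each pack contains $\lfloor j/q\rfloor$ or $\lceil j/q\rceil$ of them. So the
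normalized counting measure $\nu$ of a pack has a distribution function within
$1/m+m/(N-1)$ of that of $\mu_L$. By Lemma~\ref{lem:pot}(a) we can fix $m$, and
then $N_0$, so that $\gamma(\nu)\le\gamma(\mu_L)+\eps/4$ for every pack. Any $j$
consecutive terms of the list consist of whole packs and at most $3m$ other
terms. For these $j$ terms,
\[
\prod\Big|\frac{w_k}{w_k-\eta}\Big|\le Ce^{j(\gamma(\mu_L)+\eps/4)}
\qquad(\eta\notin S).
\]

First let $\sigma=0$, and put $\theta=\gamma(\mu_L)+\eps/2$. Iterating
\eqref{eq:oneway} and summing as in \eqref{eq:geom} gives
$[\hat R(\eta)]_\theta\le C$ off $S$. By Lemma~\ref{lem:contour}, the bound
\eqref{eq:decay} holds for this Laplacian and all nearby ones, with constants
independent of $N$ and of the spectrum.

At $\sigma=0$ the nonzero eigenvalues are the $w_k$ themselves, and they are
simple. So they are smooth functions of $(w,\sigma)$, whose Jacobian in $w$ at
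$\sigma=0$ is the identity. The implicit function theorem justifies Step 4, with
corrections that tend to $0$ with $\sigma$. Since $r\le N/2$,
\eqref{eq:weighted} gives the claim for large $N$.
\end{proof}

\begin{rem}[Equal eigenvalues]
The tridiagonal Laplacians of \cite{DEP2} have $\mu_L=\nu_w$, the unit mass at a
point $w$, and $\gamma(\nu_w)=\log\big(w/\dist(w,\partial S)\big)$. Suppose that
this number is positive, that $w$ is interior to $J$, and that the point
$\eta\in\partial S$ nearest to $w$ is unique up to conjugation. Then
$\gamma_J<\gamma(\nu_w)$, so these matrices miss the smallest peak by a factor
exponential in $N$.

To see this, it suffices to deform the measure so that $u_\mu$ has negative
derivative at the maximizers $\eta,\bar\eta$. Put $z=w/(w-\eta)$, so that
$|z|>1$. Moving $w$ gives the derivative $(1-\Re z)/w$, which settles the case
$\Re z\ne1$. If $\Re z=1$, split the mass equally between $w\pm\sqrt s$. The
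derivative at $s=0$ is $(\Re z^2-1)/(2w^2)=-(\Im z)^2/(2w^2)<0$.
\end{rem}

\section{The nonlinear network}\label{sec:nonlinear}

We say that $L$ \emph{withstands} $(\delta,\rho)$ if $[\x(t)]<\rho$ for all
$t\ge0$ whenever $\x$ solves \eqref{eq:net} with $\sup_t\|\p(t)\|\le\delta$ and
$\|\x(0)-\e\otimes\xi\|\le\delta$ for some $\xi\in X$. Let $N_J(\delta,\rho)$ be
the supremum of the $N$ for which some $L\in\cT_N(J)$ withstands
$(\delta,\rho)$.

\begin{thm}\label{thm:size}
Let $X$ be an attractor and let $J$ be as in Section~\ref{sec:chain}. Assume
that $\gamma_J>0$, which holds if $\Lambda(0)>0$. For every $\eps>0$ there is
$\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$ and all sufficiently small
$\delta>0$,
\[
\Big|\frac{N_J(\delta,\rho)}{\log(1/\delta)}-\frac2{\gamma_J}\Big|\le\eps .
\]
\end{thm}

On other graphs we prove a similar threshold. There the instability is allowed
to use a small forcing that is the same for all agents, and which by itself
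preserves synchrony.

\begin{thm}\label{thm:nonlin}
Assume {\rm(H)}, and let $0<\eps<g_+$.
\begin{enumerate}[(a)]
\item Let $X$ be an attractor, and let $L$ be the Laplacian constructed for
Theorem~\ref{thm:main}(c). There are $\rho_0,C>0$, independent of the graph,
with this property. If $\max_i\dist(x_i(0),X)\le\rho_0$, and if for all $t$
\[
\|\p(t)\|\le\rho_0,\qquad
\max\{[\x(0)],[\p(t)]\}\le\delta\le\rho_0e^{-(g+\eps)r},
\]
then $[\x(t)]\le Ce^{(g+\eps)r}\delta$ for all $t\ge0$.
\item Given $W$, there are $\rho_0,C>0$ such that the following holds for all
but finitely many graphs of any slender sequence. For every $L$ with
$\|L\|\le W$ and every $\rho\in(0,\rho_0]$, some solution of \eqref{eq:net} with
\[
p_1=\dots=p_N,\qquad\|\p\|\le C\rho,\qquad
\|\x(0)-\e\otimes\xi\|\le e^{-(g_+-\eps)r},\quad\xi\in X,
\]
reaches $[\x(t)]\ge\rho$.
\end{enumerate}
\end{thm}

\subsection{Stability below the threshold}

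\begin{lemma}\label{lem:stable}
Let $X$ be an attractor. Given $W,C_0,\alpha>0$, there are $\rho_0,C>0$ such
that the conclusion of Theorem~\ref{thm:nonlin}(a), with $\theta\ge0$ in place
of $g+\eps$, holds for every $L$ satisfying $\|L\|\le W$ and \eqref{eq:decay}.
\end{lemma}

\begin{proof}
Put $\kappa=\alpha/(2C_0)$, and fix $T$ with $C_0e^{-\alpha T/2}\le1/2$.
Consider curves $z(t)$ with $\dist(z(0),X)\le\rho_1$ and
$|\dot z-f(z)|\le\rho_1$. For small $\rho_1$ they stay in any prescribed
neighborhood of $X$. Indeed, for small $s$, orbits starting within $s$ of $X$
stay near $X$ and are within $s/2$ of it after a fixed time, and we can iterate
using continuous dependence. So we may choose $\rho_1$ such that, on every time
interval of length at most $T$, each such curve admits an orbit $\xi(t)$ in $X$
with
\begin{equation}\label{eq:close}
|Df(z(t)+h)-Df(\xi(t))|\le\kappa\qquad\text{for }|h|\le\rho_1 .
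\end{equation}

Let $\rho_2=\rho_1/(1+W|E|)$ and $\rho_0\le\rho_2/2$. As long as
$[\x]\le\rho_2$, the root $x_o$ is such a curve. On an interval $[t_0,t_0+T]$,
write \eqref{eq:net} as
\[
\dot\x=\big(I\otimes Df(\xi(t))-L\otimes E\big)\x+\boldsymbol b+\p,\qquad
b_i=f(x_i)-Df(\xi(t))x_i .
\]
By \eqref{eq:close}, $|b_i-b_o|\le\kappa|x_i-x_o|$, so
$[\boldsymbol b]_\theta\le\kappa[\x]_\theta$. Variation of constants,
\eqref{eq:decay} and Gronwall's inequality give
\[
[\x(t_0+t)]_\theta\le C_0e^{-\alpha t/2}[\x(t_0)]_\theta+2C_0\delta/\alpha,
\qquad0\le t\le T .
\]
Iterating, we get $[\x]_\theta\le C\delta$, and hence
$[\x]\le2Ce^{\theta r}\delta\le2C\rho_0$. If $2C\rho_0<\rho_2$, the condition
$[\x]\le\rho_2$ never fails.
\end{proof}

\subsection{Instability above the threshold}
A large linear transient need not survive in a nonlinear system, because the
quadratic terms are amplified as well and might cancel it. We exclude this by
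estimating a high derivative along a segment of initial data and interpolating
down to the first derivative. The device is in the spirit of Yomdin's estimates
on volume growth \cite{Yom}. We use the Landau--Kolmogorov inequality on
$[-1,1]$ (see \cite[Chapter 2]{DL}): if $\sup|\varphi|\le\rho$, then
\begin{equation}\label{eq:LK}
\sup|\varphi^{(j)}|\le c_m\,\rho^{1-j/m}
\big(\rho+\sup|\varphi^{(m)}|\big)^{j/m},\qquad0\le j\le m .
\end{equation}
Applying linear functionals shows that it holds, with the same $c_m$, for
functions with values in any normed space.

For a probability vector $\boldsymbol\ell$, put
$P\y=\y-\e\otimes\sum_j\ell_jy_j$. Then $\|P\y\|\le[\y]\le2\|\y\|$ and
$[P\y]=[\y]$. For $\xi\in X$, consider on the range of $P$ the system
\begin{equation}\label{eq:pinned}
\dot\y=P\,\boldsymbol H(t,\y),\qquad
H_i(t,\y)=f(\xi(t)+y_i)-f(\xi(t))-\sum_jL_{ij}Ey_j .
\end{equation}
If $\y$ solves it, then $\x=\e\otimes\xi(t)+\y$ solves \eqref{eq:net} with
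\begin{equation}\label{eq:common}
p_1=\dots=p_N=-\sum_j\ell_jH_j(t,\y),
\end{equation}
and $[\x]\ge\|\y\|$.

\begin{lemma}\label{lem:unstable}
Given $W,\beta>0$, there are $\rho_0,T_0>0$ with this property. Let
$\|L\|\le W$, $T\ge T_0$, $0<\rho\le\rho_0$, and
$\delta K_T(L)\ge e^{\beta T}$. Then, for every $\boldsymbol\ell$, there are
$\xi\in X$ and a solution of \eqref{eq:pinned} with $\|\y(0)\|\le\delta$ and
$\|\y(t)\|\ge\rho$ for some $t\le T$.
\end{lemma}

\begin{proof}
Separating real and imaginary parts, we find $\xi\in X$, $t_*\le T$, and a real
$\bv=P\bv$ with $[\bv]\le1$ and $[Y_L(t_*,\xi)\bv]\ge K_T/2$. For $s\in[-1,1]$,
let $\y(t,s)$ solve \eqref{eq:pinned} with $\y(0,s)=s\delta\bv$. Then
$\y(t,0)=0$. Since the linearized network preserves the synchronous subspace,
which is the kernel of $P$, we have
$\partial_s\y(t,0)=\delta PY_L(t,\xi)\bv$. Therefore
\begin{equation}\label{eq:first}
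\|\partial_s\y(t_*,0)\|\ge\delta K_T/4\ge e^{\beta T}/4 .
\end{equation}

Suppose that $\|\y(t,s)\|<\rho\le1$ for all $t\le T$ and all $s$. Let
$A=2(\max|Df|+W|E|)$, the maximum being taken within distance $1$ of $X$. Fix an
integer $m\ge\max\{2,\,2(A+1)/\beta\}$, and put
\[
B(t)=\rho+\max_s\|\partial_s^m\y(t,s)\|,\qquad\text{so that}\quad B(0)=\rho .
\]
Differentiate \eqref{eq:pinned} $m$ times in $s$. The terms containing
$\partial_s^m\y$ have total norm at most $AB(t)$. The other terms in the $i$-th
component of $\partial_s^m\boldsymbol H$ have the form
\[
D^kf(\xi+y_i)\big(\partial_s^{j_1}y_i,\dots,\partial_s^{j_k}y_i\big),\qquad
k\ge2,\quad j_1+\dots+j_k=m .
\]
By \eqref{eq:LK}, each is bounded by a constant times $\rho^{k-1}B(t)$. Thus
\[
B(t)\le\rho+(A+C_m\rho)\int_0^tB(t')\,dt',
\]
where $C_m\ge1$ depends only on $m$, $f$ and $X$. Take $\rho_0=1/C_m$. Then
$B(t)\le\rho e^{(A+1)t}$, and \eqref{eq:LK} with $j=1$ gives
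\[
\|\partial_s\y(t_*,0)\|\le c_m\rho\,e^{(A+1)T/m}\le c_me^{\beta T/2}.
\]
For large $T$ this contradicts \eqref{eq:first}.
\end{proof}

When we use this lemma, we stop the solution at the first time that
$\|\y\|\ge\rho$, and continue $\p$ as a constant. If that time is $0$, no
forcing is needed.

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
Part (a) is Lemma~\ref{lem:stable}, since the construction gave
\eqref{eq:decay} with $\theta=g+\eps$. For (b), Theorem~\ref{thm:main}(b)
provides $\tau$ such that, far enough along a slender sequence, every $L$ has
$K_{\tau r}(L)\ge e^{(g_+-\eps/2)r}$. Apply Lemma~\ref{lem:unstable} with
$T=\tau r$, $\beta=\eps/(2\tau)$, $\delta=e^{-(g_+-\eps)r}$ and
$\boldsymbol\ell=\e_1$. The forcing \eqref{eq:common} is at most $C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If $\Lambda(0)>0$, then $\gamma_J>0$ by Lemma~\ref{lem:pot}(c). It suffices to
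show that for $0<\eps<\gamma_J/2$, all small $\rho$, and then all small
$\delta$,
\[
\Big\lfloor\frac{2\log(1/\delta)}{\gamma_J+2\eps}\Big\rfloor
\le N_J(\delta,\rho)\le\frac{2\log(1/\delta)}{\gamma_J-2\eps}.
\]

Let $N$ be the integer on the left. For small $\delta$,
Lemma~\ref{lem:pot}(a) lets us choose $N-1$ distinct eigenvalues in $J$ with
$\gamma(\mu_L)\le\gamma_J+\eps/2$. The matrix from Algorithm~\ref{alg:deal} then
satisfies \eqref{eq:decay} with $\theta\le\gamma_J+\eps$. Since
$e^{(\gamma_J+\eps)N/2}\delta\to0$ as $\delta\to0$, Lemma~\ref{lem:stable},
applied with $2\delta$, shows that it withstands $(\delta,\rho)$.

Now let $N$ exceed the number on the right, and let $L\in\cT_N(J)$. By
Theorem~\ref{thm:chain}(a), $\delta K_{\tau N}(L)\ge e^{\eps N/2}$ for small
$\delta$. Apply Lemma~\ref{lem:unstable} with $W=2\eta_2$, $T=\tau N$,
$\beta=\eps/(2\tau)$ and $\boldsymbol\ell=\bpi$. It remains to show that the
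forcing \eqref{eq:common} is at most $\delta$.

Put $\|\y\|_\pi^2=\sum_j\pi_j|y_j|^2$ and
$b_j=f(\xi+y_j)-f(\xi)-Df(\xi)y_j$, so that $|b_j|\le C|y_j|^2$. Since
$\bpi^TL=0$ and $\sum_j\pi_jy_j=0$,
\[
p_i=-\sum_j\pi_jb_j,\qquad
\dot\y=\big(I\otimes Df(\xi(t))-L\otimes E\big)\y+P\boldsymbol b .
\]
By Lemma~\ref{lem:trid}, $\pi_iL_{ij}=\pi_jL_{ji}$. So the equations on the
support of $\bpi$ form a closed system. On that support $L$ is self-adjoint for
$\|\cdot\|_\pi$, and $P$ is an orthogonal projection. The eigenvalues of $L$ on
the orthogonal complement of $\e$ lie in $J$. By Lemma~\ref{lem:msf}, the linear
flow on the range of $P$ is bounded by $Ce^{-\alpha t}$ in $\|\cdot\|_\pi$,
uniformly in $L$ and $N$. Moreover
$\|P\boldsymbol b\|_\pi\le C\rho\|\y\|_\pi$. For small $\rho$, Gronwall's
inequality gives $\|\y(t)\|_\pi\le C\delta$. Hence
$|p_i|\le C\|\y\|_\pi^2\le C\delta^2\le\delta$ for small $\delta$, and $L$ does
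not withstand $(\delta,\rho)$.
\end{proof}

\begin{rem}
Lemma~\ref{lem:pot}(b) with $F=J$ gives
\[
\gamma_J\le\log\frac{\sqrt{\eta_2}+\sqrt{\eta_1}}{\sqrt{\eta_2}-\sqrt{\eta_1}} .
\]
Chebyshev points in Algorithm~\ref{alg:deal} asymptotically achieve at least
this, without any knowledge of the MSF off the real axis. In the other
direction, if $\Lambda(\eta_0)\ge0$ for some $\eta_0\in(0,\eta_1)$, then
$\gamma_J\ge\log\big(\eta_2/(\eta_2-\eta_0)\big)>0$. So Theorem~\ref{thm:size}
also covers some periodic agents. The MSF computed numerically in \cite{DEP} for
van der Pol oscillators is of this kind, with $\eta_0\approx0.39$.
\end{rem}

\section{Conclusions}\label{sec:concl}

The region where the MSF is negative decides which spectra are stable. We have
shown that it also determines the least cost of reaching them. Under (H), on
slender sequences of graphs, the best integrated transient is $e^{(g+o(1))r}$.
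For chains with nonnegative weights and nonzero spectrum in $J$, the best peak
transient is $e^{(\gamma_J+o(1))N/2}$. On a chaotic attractor, and for a small
tolerance, such a chain can hold about $(2/\gamma_J)\log(1/\delta)$ agents
together at precision $\delta$.

These are worst-case statements, over the orbits in $X$ and over the
perturbations. They do not describe typical orbits or random noise, and an
excursion from synchrony need not be permanent. We have not determined the exact
exponent for nonnegative weights on a general graph, or for sequences of graphs
that are not slender, such as hypercubes.

\end{document}
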